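\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\BB}{\{0,1\}}
\newcommand{\Mid}{\mathsf{Mid}}
\newcommand{\outputs}{\mathsf{outputs}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Subsumption Proofs of Optimal Sorting Network Size\\
Need $2^{n^{\Omega(1)}}$ Sets (Even with Van Voorhis's Bound)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proof by Codish, Cruz-Filipe, Frank and Schneider-Kamp that nine inputs need 25 comparators is a list of sets of binary sequences, linked by subsumption. This paper determines how much such a list can prove when its sets may be chosen arbitrarily. On $n$ channels, and for $n^{\log n}\le M\le 2^n$, the best lower bound on the size of a sorting network that $M$ sets can certify is $\Theta(n\log\log M)$. With the channel-removal rules of Van Voorhis and Harder, $M\ge n$ sets certify at most $n\log_2 n+O(n\log\log M)$. Consequently, every proof of the optimal size by these rules has $2^{n^{\Omega(1)}}$ sets, even if all claims of at most $\frac1{10}n\log_2n$ comparators are checked by a SAT solver at no cost. If only the inputs with $n/2$ ones have to be sorted, then certifying a bound $\Omega(n\log n)$ by subsumption takes $2^{\Omega(n\log^2n)}$ sets, which matches exhaustive search up to the constant in the exponent.
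\end{abstract}

\section{Introduction}

A sorting network sorts its inputs by a fixed sequence of compare-and-exchange operations, called comparators. Let $S(n)$ be the least number of comparators needed for $n$ inputs. Its order of growth is known: $S(n)=O(n\log n)$ by Ajtai, Koml\'os and Szemer\'edi~\cite{AKS}, and $S(n)\ge(1.12-o(1))\,n\log n$ by Kahale et al.~\cite{Kahale}. All logarithms in this paper are binary, unless written $\ln$.

Exact values have come slowly. Floyd and Knuth settled $n\le8$ (see~\cite{Knuth}). In 2014, Codish, Cruz-Filipe, Frank and Schneider-Kamp~\cite{CCFS} proved $S(9)=25$ by a method they called generate-and-prune. It extends networks by one comparator at a time and, following an idea of Bundala and Z\'avodn\'y~\cite{BZ}, discards a network when its set of outputs contains a permuted copy of the outputs of another. This test is called subsumption. The last comparators can be left to a SAT solver, and an inequality of Van Voorhis~\cite{VV}, obtained by removing one channel, then gives $S(10)=29$.

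In 2020, Harder~\cite{Harder} reached $S(11)=35$ and $S(12)=39$. He applies subsumption to sets of binary sequences that need not be output sets, and he extends channel removal to such sets. More recently, computer-assisted proofs by Tomar for 13, 14 and 16 inputs have been reported in~\cite{Oliveira}. We have not examined those proofs and make no claim about the rules they use.

The computations of~\cite{CCFS,Harder} leave behind a list of sets that an independent program can check~\cite{CCFS,CS,Harder}. For nine inputs, generate-and-prune keeps about $3.5$ million sets. How much shorter could such a list be? Earlier work has studied the cost of a single comparison between two sets~\cite{FR,MG}, but we know of no published asymptotic lower bound on the length of the list. Counting the survivors of one particular search would not answer the question. A proof may always replace a set by a well-chosen subset, and one subset can stand in for a great many networks.

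We answer the question up to a constant factor in the bound proved. For $n^{\log n}\le M\le2^n$, the best bound that subsumption can certify with $M$ sets is $\Theta(n\log\log M)$. In one direction, $2^{n^{\varepsilon}}$ sets already certify $\Omega(\varepsilon n\log n)$ comparators, for any fixed $0<\varepsilon\le1$. In the other direction, no choice of sets does better. The reason is that a short list assigns a value of only $O(n\log\log n)$ to any set of sufficiently well sorted sequences, although finishing such a set can take $S(n)-o(n\log n)$ comparators.

Channel removal adds at most $n\log n+O(n\log\log n)$ to our upper limit, while $S(n)$ exceeds $n\log n$ by a constant factor. Hence every proof of the exact value of $S(n)$ by the rules of~\cite{CCFS,Harder} has $2^{n^{\Omega(1)}}$ sets, provided that the SAT solver is only asked for bounds of at most $\frac1{10}n\log n$ comparators.

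Finally, Codish et al.\ speed up their SAT instances by keeping only some of the inputs. For subsumption such a restriction can be very costly. The bound $\frac12n\log n-O(n)$ holds both for all binary inputs and for those with exactly $n/2$ ones. We show that $8^n$ sets certify it in the first case, while $2^{\Omega(n\log^2n)}$ are needed in the second.

Section~\ref{sec:prelim} defines certificates, and Section~\ref{sec:build} constructs small ones. Section~\ref{sec:close} contains the main argument, from which the trade-off follows in Section~\ref{sec:tradeoff}. Channel removal and SAT solving are added in Section~\ref{sec:rules}, restricted inputs are treated in Section~\ref{sec:mid}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries on sorting networks and certificates}
\label{sec:prelim}

The channels are $[n]=\{1,\dots,n\}$. A \emph{comparator} $(i,j)$, with $i\ne j$, puts the minimum of the two values on channel $i$ and the maximum on channel $j$. It is \emph{standard} if $i<j$. A \emph{network} $C$ is a sequence of $|C|$ comparators, and $C(X)$ is the image of $X\subseteq\BB^n$ under $C$. A \emph{copy} of $X$ is its image under a permutation of the channels.

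A set is a \emph{chain} if any two of its sequences are comparable coordinatewise; equivalently, if some copy of it consists of sorted sequences. Let $s(X)$ be the least size of a network $C$ for which $C(X)$ is a chain. By the zero-one principle and untangling \cite[Exercise~5.3.4.16]{Knuth}, $s(\BB^n)=S(n)$. We put
\[
\sigma=\limsup_{n\to\infty}\frac{S(n)}{n\log n},
\]
so that $1.12\le\sigma<\infty$ by~\cite{Kahale,AKS}.

Networks are monotone maps and preserve the number of zeros. A standard network fixes every sorted sequence. It never increases the number of ones in an initial segment of the channels, or the number of zeros in a final segment. To \emph{sort a set $E$ of channels} is to apply an optimal standard sorting network to them, at a cost of $O(|E|\log|E|)$ comparators.

\begin{definition}[certificate]
A \emph{certificate} on $n$ channels is a finite list of \emph{entries} $(Y,w)$, where $Y\subseteq\BB^n$ and the \emph{weight} $w$ is a positive integer, such that every entry satisfies the following.
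\begin{itemize}
\item[(C1)] $Y$ is not a chain.
\item[(C2)] If $w\ge2$, then for every comparator $c$ there is an entry $(Z,w')$ with $w'\ge w-1$ such that $c(Y)$ contains a copy of $Z$.
\end{itemize}
The \emph{size} of the certificate is its number of entries. The \emph{value} $f(X)$ of a set $X$ is the largest weight of an entry $(Y,w)$ such that $X$ contains a copy of $Y$, or $0$ if there is none. We write $L(n,M)$ for the maximum of $f(\BB^n)$ over all certificates of size at most $M$.
\end{definition}

Generate-and-prune produces a certificate with $f(\BB^n)=S(n)$. If $R^n_k$ is the set of networks of size $k$ that it keeps, the entries are $(\outputs(C),S(n)-k)$ for $C\in R^n_k$ and $0\le k<S(n)$. More generally, for any $X$ the entries $(C(X),s(X)-|C|)$ with $|C|<s(X)$ form a certificate with $f(X)=s(X)$. This \emph{exhaustive} certificate has size $2^{O(n\log^2n)}$.

The function $f$ is monotone under inclusion and takes the same value on all copies of a set. A \emph{core} of $X$ is a copy $Y\subseteq X$ of a listed set of weight $f(X)$, so that $f(Y)=f(X)$. If $f(X)=0$, the core is the empty set, for which everything we claim about cores will be trivial.

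\begin{lemma}
\label{lem:walk}
For every certificate, set $X$ and network $C$, we have $f(X)\le|C|+f(C(X))$. In particular, $f(X)\le s(X)$.
\end{lemma}
\begin{proof}
It suffices to consider one comparator $c$, and we may assume $f(X)\ge2$. Let $\pi(Y)$ be a core of $X$, where $Y$ is listed. Then $c(X)\supseteq c(\pi(Y))=\pi(c'(Y))$ for a comparator $c'$, and (C2) gives $f(c(X))\ge f(X)-1$. By (C1), every chain has value $0$.
\end{proof}

Two operations turn certificates into certificates. The first is \emph{padding} all sets with the same constant channels. This is valid because a comparator that touches a constant channel maps a set to a copy of itself. The second is \emph{mirroring}, which reverses the order of the channels and complements all bits. It takes the comparator $(i,j)$ to $(n+1-j,n+1-i)$, and hence standard networks to standard networks.

\begin{definition}[close set]
A sequence with $z$ zeros is \emph{$t$-close} if it has at most $t$ ones on the first $z$ channels, or equivalently at most $t$ zeros on the other channels. A set is $t$-close if all its sequences are.
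\end{definition}

Standard networks and mirroring preserve this property.

\section{Building small certificates}
\label{sec:build}

The construction adapts the adversary for comparison sorting that keeps the elements at the nodes of a binary tree. That adversary is due to Atallah and Kosaraju~\cite{AK} and to Brodal, Chaudhuri and Radhakrishnan~\cite{BCR}; see also~\cite{KZZ}. We cut the tree off at a fixed height and count the states of the adversary up to permutation.

\begin{lemma}
\label{lem:tree}
Let $d\ge1$ and $2^d\le n$. There is a certificate on $n$ channels with $f(\BB^n)\ge nd/2-n/4$ whose size is at most $\min\{(n+1)^{2^{d+1}},8^n\}$.
\end{lemma}
\begin{proof}
Consider the complete binary tree of height $d$, in which leaves have height $0$. A \emph{placement} $\alpha$ assigns a node to every channel. Write $i<_\alpha j$ if the subtree of $\alpha(i)$ lies entirely to the left of the subtree of $\alpha(j)$, or if $\alpha(i)=\alpha(j)$ is a leaf and $i<j$. This is a strict partial order. Define
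\[
X_\alpha=\{x\in\BB^n : x_i\le x_j\text{ whenever }i<_\alpha j\},
\qquad
w(\alpha)=\left\lceil\frac{\mathrm{ht}(\alpha)-2^{d-1}}2\right\rceil,
\]
where $\mathrm{ht}(\alpha)$ is the sum over all channels $i$ of the height of $\alpha(i)$.

Two placements with the same number of channels at every node have the same weight, and their sets are copies of each other. We list one entry $(X_\alpha,w(\alpha))$ for each such vector of numbers with $w(\alpha)\ge1$. The tree has fewer than $2^{d+1}$ nodes, so there are at most $(n+1)^{2^{d+1}}$ vectors, and also at most $2^{n+2^{d+1}}\le8^n$.

For (C1), suppose that $X_\alpha$ is a chain. Then $<_\alpha$ is total, since the up-sets of two incomparable channels would give incomparable sequences. So the channels at internal nodes occupy distinct nodes with disjoint subtrees. A node of height $k\ge1$ has $2^k\ge2k$ leaves below it. Hence $\mathrm{ht}(\alpha)\le2^{d-1}$ and $w(\alpha)\le0$.

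For (C2), let $c=(i,j)$. We define a placement $\beta$ in which $i$ and $j$ are comparable. If they already are, let $\beta=\alpha$. If they share an internal node, move them to its two children. Otherwise one of them is at a proper ancestor of the node of the other, and we move it to the child whose subtree avoids that node. In each case $X_\beta\subseteq X_\alpha$ and $w(\beta)\ge w(\alpha)-1$. On $X_\beta$, the comparator $c$ acts as the identity or as a fixed transposition. Thus $c(X_\alpha)$ contains a copy of $X_\beta$.

Placing all channels at the root gives $X_\alpha=\BB^n$ and $\mathrm{ht}(\alpha)=nd$.
\end{proof}

\section{Bounding the value of close sets}
\label{sec:close}

This section proves the following lemma.

\begin{lemma}
\label{lem:main}
Let $n$ be sufficiently large and $2\le M\le2^{n^{1/4}}$. For every certificate of size at most $M$ on $n$ channels, and every $t$-close set $X$ with
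\[
t\le\frac{n}{\log M\cdot\log^8n},
\]
we have $f(X)=O(n\log\log n)$, with an absolute implied constant.
\end{lemma}

By Lemma~\ref{lem:walk}, we may bound $f(X)$ as follows: apply a network, pass to a core of the result, and repeat until a chain is reached. The total number of comparators used is then at least $f(X)$. Each network may depend on the previous core. We choose networks at random, in such a way that no listed set can retain much of their output.

\subsection{Choosing the parameters}

By padding $X$ and the certificate with constant zeros in front, we may assume that $n$ is a power of two. For large $n$, this weakens the hypothesis on $t$ by a factor of at most two. Let $\ell$ and $\lambda$ be the least powers of two with $\ell\ge\log n$ and $\lambda\ge\log M$, and put
\[
r=\lambda\ell^2,\qquad D=n/r,\qquad \rho=D/\ell^3,\qquad g=\ell^2,\qquad h=5\log n.
\]
For large $n$ these are integers, $g$ divides both $\rho$ and $D$, and
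\begin{equation}
\label{eq:par}
h<g,\qquad \rho\ge\log M,\qquad 2gt\le\rho.
\end{equation}

Divide the channels into consecutive \emph{blocks} $I_1,\dots,I_r$ of length $D$. Blocks with other indices are taken to be empty. The last $\rho$ channels of a block form its \emph{reservoir}, and its other channels are divided into \emph{groups} of $g$ consecutive channels. The \emph{class} of a sequence with $z$ zeros is $\lfloor z/D\rfloor\in\{0,\dots,r\}$.

\subsection{Removing distant errors}

A certificate has few sets, but each set has up to $n!$ copies, which is too many for a union bound. We get around this by making every misplaced one leave evidence in a small reservoir. The union bound then only needs to know how the channels of the reservoir are labelled.

\begin{lemma}
\label{lem:clean}
For every $t$-close set $X$, there are a standard network $N$ and a set $X'\subseteq N(X)$ such that $f(X)\le f(X')+O(n\log\log n)$, and every sequence of class $j$ in $X'$ is zero on all blocks $I_k$ with $k<j$.
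\end{lemma}
\begin{proof}
\emph{Choosing the comparators.} Fix a block $I$ with reservoir $R$. A \emph{view} is a pair $(Z,\iota)$, where $Z$ is a listed set and $\iota\colon R\to[n]$ is injective. There are at most $Mn^\rho$ views.

For each view and each $a\in[n]$, ask whether some $y\in Z$ has $y_a=1$ and at most $t$ ones on $\iota(R)$. If so, fix one such $y$, and call $\{p\in R:y_{\iota(p)}=1\}$ the \emph{trace} of $a$. A view has at most $n$ traces, each with at most $t$ elements.

Now choose a map $\varphi\colon I\setminus R\to R$ uniformly at random. A group in $I$ is \emph{bad} for a view if $\varphi$ sends at least $h$ of its channels into a single trace of that view. By~\eqref{eq:par}, this has probability at most
\[
n\binom gh\Bigl(\frac t\rho\Bigr)^h\le n\Bigl(\frac{gt}\rho\Bigr)^h\le n\,2^{-h}=n^{-4}.
\]
For a fixed view, these events are independent for different groups. The probability that some view has at least $\rho$ bad groups is therefore at most
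\[
Mn^\rho\cdot n^\rho\cdot n^{-4\rho}=Mn^{-2\rho}<1.
\]
In every block, fix $\varphi$ so that each view has fewer than $\rho$ bad groups.

Let $C$ be the standard network that first applies the comparators $(i,\varphi(i))$, for all channels $i$ outside the reservoirs, and then sorts every group. Its size is at most $n+(n/g)S(g)=O(n\log\log n)$. It has the following property.
\begin{itemize}
\item[$(*)$] If an output $y$ of $C$ has a one in a group $\Gamma$, outside the last $h$ channels of $\Gamma$, then $y_{\varphi(i)}=1$ for at least $h$ channels $i\in\Gamma$.
\end{itemize}
Indeed, more than $h$ channels $i\in\Gamma$ held a one before $\Gamma$ was sorted. Each of them held a one just after the comparator $(i,\varphi(i))$, and so did $\varphi(i)$. Values in a reservoir never decrease.

\emph{Passing to a core.} Let $Y=\pi(Z)$ be a core of $C(X)$, where $Z$ is listed and $\pi$ moves channel $a$ to channel $\pi(a)$. It determines the view $(Z,\pi^{-1}|_R)$ for each reservoir $R$. Let $E$ consist of all reservoirs, the last $h$ channels of every group, and all groups that are bad for the view of their block. Then
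\[
|E|\le r\rho+\frac{hn}g+r\rho g\le\frac n{\ell^3}+\frac{5n}\ell+\frac n\ell=O\Bigl(\frac n{\log n}\Bigr).
\]

We claim that if $y\in Y$ has at most $t$ ones on the reservoir $R$ of a block $I$, then $y$ is zero on $I\setminus E$. Suppose that $y_i=1$ for some $i\in I\setminus E$. Then $\pi^{-1}(i)$ has a trace $T$ in the view of $I$. The sequence that defines this trace has a copy $y'\in Y$ with $y'_i=1$, whose ones on $R$ are exactly $T$. Since $y'$ is an output of $C$, property $(*)$ shows that the group of $i$ is bad. This contradicts $i\notin E$.

\emph{Sorting the exceptions.} Let $N$ be $C$ followed by sorting $E$, and let $X'$ be the image of $Y$ under sorting $E$. This last step costs $O(n)$ comparators, so Lemma~\ref{lem:walk} gives $f(X)\le f(X')+O(n\log\log n)$.

Let $y\in Y$ have class $j\ge2$, and let $x\in X'$ be its image. Both sequences are $t$-close, so each has at most $t$ ones on $I_1\cup\dots\cup I_j$. By the claim, $y$ is zero on these blocks outside $E$, and hence so is $x$. Suppose that $x$ had a one on a channel of $E$ before $I_j$. As $x$ is sorted on $E$, the whole reservoir of $I_j$ would consist of ones. This is impossible because $\rho>t$.
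\end{proof}

Call a sequence of class $j$ \emph{local} if it is zero before, and one after, the \emph{window}
\[
W_j=I_j\cup I_{j+1}\cup I_{j+2}.
\]
Standard networks preserve locality. Apply Lemma~\ref{lem:clean} to $X$, and then apply its mirror image to the result. The second application makes every sequence with $z$ zeros equal to one on the blocks $I_k$ with $k\ge\lceil z/D\rceil+2$. It preserves the conclusion of the first, because it uses a standard network. We obtain a set $X''$ of local sequences with
\begin{equation}
\label{eq:local}
f(X)\le f(X'')+O(n\log\log n).
\end{equation}

\subsection{Removing local errors}

Sorting all the windows would be too expensive. Instead we sort a few of them, and show that any core must then give up almost all the others.

\begin{lemma}
\label{lem:local}
If all sequences of $X''$ are local, then $f(X'')=O(n)$.
\end{lemma}
\begin{proof}
Sorting $W_j$ costs $O(D\log n)$ comparators and sorts every local sequence of class $j$. Also, two local sequences of classes $j$ and $j'\ge j+3$ are comparable, since the first is one on all blocks after $I_{j+2}$ and the second is zero on all the other blocks.

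Call a class \emph{open} for a set $Y$ if $Y$ contains two incomparable sequences, at least one of which has that class. All copies of $Y$ have the same open classes.

Choose $q=\lceil(r+1)/\ell\rceil$ classes independently and uniformly at random. They miss a given set of at least $\lambda\ell$ classes with probability at most $\exp(-q\lambda\ell/(r+1))\le e^{-\lambda}<1/M$. Hence there is a set $J$ of at most $q$ classes that contains an open class of every listed set with at least $\lambda\ell$ open classes.

Let $C$ sort, one after another, the windows $W_k$ with $k$ at distance at most two from $J$. Its size is $O(qD\log n)=O(n)$. In $C(X'')$, a sequence whose class lies in $J$ is sorted, and so is every sequence whose class differs from it by at most two. It is comparable with all the remaining sequences by locality. So no class in $J$ is open for a core $Y$ of $C(X'')$, and $Y$ has fewer than $\lambda\ell$ open classes.

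Sort the windows of these open classes, using $O(\lambda\ell D\log n)=O(n)$ comparators. Comparable sequences of $Y$ remain comparable, by monotonicity. Two incomparable sequences of $Y$ both have open classes, so both become sorted. The result is a chain, and $f(X'')\le|C|+s(Y)=O(n)$.
\end{proof}

Lemma~\ref{lem:main} follows from~\eqref{eq:local} and Lemma~\ref{lem:local}.

\section{Proving the trade-off}
\label{sec:tradeoff}

It remains to reach a close set cheaply. We use a randomized variant of Leighton's columnsort~\cite{Leighton}, in the spirit of the modules in Chv\'atal's account of the AKS network~\cite{Chvatal}.

\begin{lemma}
\label{lem:approx}
For $3\le m\le n$, there is a network $C$ of size at most $2nS(m)/m$ such that some copy of $C(\BB^n)$ is $t$-close, where $t=5n\sqrt{(\log m)/m}+m$.
\end{lemma}
\begin{proof}
Arrange all but fewer than $m$ of the channels in an array with $b=\lfloor n/m\rfloor$ rows and $m$ columns, and sort every row. At most $(m+1)^b$ arrays can result. Now rearrange the channels of each column by an independent uniformly random permutation. This is only a relabelling and uses no comparators.

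Fix one of the possible arrays, with $b\mu$ ones, and let $Z_a$ be the number of ones in the new row $a$. It is a sum of $m$ independent binary variables and has mean $\mu$. Thus $F=\sum_a|Z_a-\mu|$ has mean at most $b\sqrt m/2$. Exchanging two cells of a column changes $F$ by at most $2$. Exposing the $bm$ cells one at a time therefore gives a martingale whose differences are bounded by $2$. By Azuma's inequality,
\[
\Pr\Bigl[F>\mathbb{E}F+3b\sqrt{m\log m}\Bigr]\le\exp\bigl(-\tfrac98b\log m\bigr)<(m+1)^{-b},
\]
where we used $\log m\ge\ln(m+1)$. Fix permutations for which $F\le4b\sqrt{m\log m}$ holds for all possible arrays, and sort the new rows.

The resulting array differs in at most $F+b$ cells from the array in which every row is sorted and has $\lfloor\mu\rfloor$ ones. Number the unused channels first, and then the cells column by column. Every output is then within Hamming distance $F+b+m\le t$ of a sorted sequence. If the output has $z$ zeros and this sorted sequence has at least $z$, then all ones of the output on the first $z$ channels are disagreements. Otherwise all its zeros on the other channels are. In both cases the output is $t$-close.
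\end{proof}

\begin{theorem}
\label{thm:tradeoff}
As $n\to\infty$, uniformly in $M$,
\begin{align*}
L(n,M)&\le(4\sigma+o(1))\,n\log\log M+O(n\log\log n)&&\text{for }M\ge2,\\
L(n,M)&\ge\tfrac12n(\log\log M-\log\log n)-O(n)&&\text{for }2\le M\le2^n.
\end{align*}
In particular, $L(n,M)=\Theta(n\log\log M)$ for $n^{\log n}\le M\le2^n$.
\end{theorem}
\begin{proof}
If $\log M>n^{1/4}$, the upper bound follows from $L(n,M)\le S(n)\le(\sigma+o(1))\,n\log n$. Otherwise, apply Lemma~\ref{lem:approx} with $m=\lceil\log^2M\cdot\log^{18}n\rceil$. For large $n$, the resulting $t$ is at most $n/(\log M\cdot\log^8n)$. Lemmas~\ref{lem:walk} and~\ref{lem:main} give
\[
f(\BB^n)\le2nS(m)/m+O(n\log\log n).
\]
Since $m\to\infty$, we have $S(m)/m\le(\sigma+o(1))\log m$. Finally, $\log m=2\log\log M+O(\log\log n)$.

For the lower bound, apply Lemma~\ref{lem:tree} with $d=\lfloor\log\log M-\log\log(n+1)\rfloor-1$; if $d<1$, there is nothing to prove. The last statement follows because $M\ge n^{\log n}$ implies $\log\log M\ge2\log\log n$.
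\end{proof}

\section{Adding channel removal and SAT solving}
\label{sec:rules}

We now allow the other ingredients of the proofs in~\cite{CCFS,Harder}. Write $Y\preceq X$ if $X$ contains a copy of $Y$, or a copy of the set obtained from $Y$ by complementing all bits. Let $X|_{i=b}$ be the set of sequences in $X$ with $x_i=b$, with channel $i$ deleted.

\begin{definition}[derivation]
A \emph{derivation} on $n$ channels with \emph{threshold} $\kappa\ge0$ is a list of \emph{lines} $(X,v)$. Here $X\subseteq\BB^m$ for some $1\le m\le n$, and $\kappa$ and $v$ are integers. Each line, read as the claim $s(X)\ge v$, satisfies one of the following.
\begin{itemize}
\item[(D1)] $v\le\kappa$.
\item[(D2)] Some earlier line $(Y,v')$ has $Y\preceq X$ and $v'\ge v$.
\item[(D3)] $X$ is not a chain, and for every comparator $c$, either $c(X)$ is a copy of $X$, or some earlier line $(Y,v')$ has $Y\preceq c(X)$ and $v'\ge v-1$.
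\item[(D4)] For some channel $i$ and bit $b$, some earlier line $(Y,v')$ has $Y\preceq X|_{i=b}$ and $v'\ge v-\lceil\log m\rceil$.
\end{itemize}
\end{definition}

Rules (D1) and (D4) are deliberately too generous and can derive false claims. This only strengthens an upper bound on what can be derived.

Rule (D1) covers calls to a SAT solver; the hybrid proof of $S(9)=25$ in~\cite{CCFS} has $\kappa=11$. For $\kappa\ge1$ it also covers Harder's pigeonhole bound \cite[Lemma~9]{Harder}. Rules (D2) and (D3) are his Corollary~8 and Lemma~12, and they include generate-and-prune.

Rule (D4) covers Van Voorhis's inequality $S(m)\ge S(m-1)+\lceil\log m\rceil$, as well as Harder's Huffman bound \cite[Theorem~26]{Harder}. The latter starts from bounds $s(X|_{i=1})\ge v_i$ for certain channels $i$. It concludes that $s(X)$ is at least the minimum, over binary trees with these channels as leaves, of $\max_i(v_i+\mathrm{depth}(i))$. A balanced tree shows that this minimum is at most $\max_iv_i+\lceil\log m\rceil$.

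\begin{lemma}
\label{lem:translate}
Let $\Lambda(m)=\sum_{k=1}^m\lceil\log k\rceil$. If a derivation with $M$ lines and threshold $\kappa$ contains the line $(\BB^n,v)$, then $v\le\kappa+\Lambda(n)+L(n,2nM)$.
\end{lemma}
\begin{proof}
Give a line $(X,v)$ on $m$ channels the weight $w=v-\kappa-\Lambda(m)$. If $w\ge1$, create the entries $(X',w)$, where $X'$ is $X$ or its bitwise complement, padded with $a$ constant ones and $n-m-a$ constant zeros for some $0\le a\le n-m$. This gives at most $2nM$ entries. It suffices to verify (C1) and (C2), which we do by induction on the position of the line.

A line justified by (D1) creates no entries.

Suppose that the line is justified by (D2) or (D4). Then the earlier line has weight at least $w$, and $X'$ contains a copy of a set $Y'$ created by that line. For (D4), the deleted channel becomes one of the constant channels of $Y'$. Both (C1) and (C2) are inherited by a superset of a copy of $Y'$ whose weight is no larger.

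Suppose that the line is justified by (D3). Then (C1) holds. Let $w\ge2$, and let $c$ be a comparator. If $c$ touches a padded channel, then $c(X')$ is a copy of $X'$, and the entry $(X',w)$ itself serves in (C2). Otherwise apply (D3) to $c$, or to its reverse if $X'$ comes from the complement of $X$. Either $c(X')$ is again a copy of $X'$, or it contains a copy of a set created by an earlier line of weight at least $w-1\ge1$.
\end{proof}

\begin{theorem}
\label{thm:derive}
If a derivation with at most $M$ lines, $M\ge2$, and threshold $\kappa$ contains the line $(\BB^n,v)$, then
\[
v\le\kappa+n\log n+(4\sigma+o(1))\,n\log\log M+O(n\log\log n).
\]
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:translate} with Theorem~\ref{thm:tradeoff}. We have $\Lambda(n)\le n\log n+n$ and $\log\log(2nM)\le\log\log M+O(\log\log n)$.
\end{proof}

\begin{corollary}
\label{cor:exact}
\leavevmode
\begin{itemize}
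\item[(a)] There is a constant $\delta>0$ such that, for all sufficiently large $n$, every derivation of $(\BB^n,S(n))$ with threshold at most $\frac1{10}n\log n$ has more than $2^{n^\delta}$ lines.
\item[(b)] Let $\kappa(n)=o(n\log n)$. For infinitely many $n$, every derivation of $(\BB^n,S(n))$ with threshold at most $\kappa(n)$ has more than $2^{n^{1/38}}$ lines.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), a derivation with at most $2^{n^\delta}$ lines gives $S(n)\le(1.1+4\sigma\delta+o(1))\,n\log n$. If $\delta<1/(200\sigma)$ and $n$ is large, this contradicts the bound $S(n)\ge(1.12-o(1))\,n\log n$ of~\cite{Kahale}. If (b) failed for all large $n$, we would get $\sigma\le1+4\sigma/38$, that is, $\sigma\le19/17<1.12$.
\end{proof}

\section{Restricting the inputs}
\label{sec:mid}

For even $n$, let $\Mid_n$ be the set of sequences with exactly $n/2$ ones. A network maps $\Mid_n$ to a chain if and only if it always moves the $n/2$ largest inputs to the same channels. Alekseev~\cite{Alekseev} proved that selecting the $k$ largest of $n$ inputs takes at least $(n-k)\lceil\log(k+1)\rceil$ comparators. Hence $s(\Mid_n)\ge\frac12n\log n-\frac n2$.

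For $\BB^n$, Lemma~\ref{lem:tree} certifies this bound, up to $O(n)$, with $8^n$ sets. For the smaller set $\Mid_n$, no constant fraction of it can be certified with substantially fewer sets than the exhaustive certificate has.

\begin{theorem}
\label{thm:mid}
For every $\delta>0$ there is a $\gamma>0$ such that, for all sufficiently large even $n$, every certificate with $f(\Mid_n)\ge\delta n\log n$ has more than $2^{\gamma n\log^2n}$ entries.
\end{theorem}
\begin{proof}
Fix $0<\varepsilon<1/5$, and consider a certificate of size $M$ with $\log M\le\frac12\varepsilon^3n\log^2n$. We show that $f(\Mid_n)=O(\varepsilon n\log n)$ for large $n$, with an absolute implied constant. The theorem follows by taking $\varepsilon$ small.

Put $\rho=\lceil\varepsilon n\rceil$, $k=\lceil\varepsilon\log n\rceil$ and $t=\rho n^{-\varepsilon}$. By Lemma~\ref{lem:approx} with $m=\lceil n^{3\varepsilon}\rceil$, there is a $t$-close set $X\subseteq\Mid_n$ with $f(\Mid_n)\le f(X)+O(\varepsilon n\log n)$.

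Let $R$ consist of the last $\rho$ channels of the first half. For each channel $i\le n/2-\rho$, choose $k$ \emph{partners} in $R$, independently and uniformly at random. Let $C$ apply the comparator $(i,p)$ for every such $i$ and every partner $p$ of $i$. Values in $R$ never decrease and the other values never increase. So every output $y$ of $C$ satisfies $y_i\le y_p$ for all these pairs.

Consider any copy $Y$ of a listed set. Call a channel $i\le n/2-\rho$ \emph{live} for $Y$ if some $y\in Y$ has $y_i=1$ and at most $t$ ones on $R$. Fix such a $y$, independently of the partners, and call $i$ \emph{covered} if $y$ is one on all partners of $i$. The live channels are covered independently, each with probability at most $(t/\rho)^k$. The probability that some $Y$ has at least $\rho$ covered channels is thus at most
\[
M\,n!\,2^n\,(t/\rho)^{k\rho}\le M\,n!\,2^n\,2^{-\varepsilon^3n\log^2n}<1.
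\]
Fix partners for which this does not happen, and let $Y$ be a core of $C(X)$.

Every sequence of $Y$ has at most $t$ ones on $R$. Hence the channels $i\le n/2-\rho$ that are not live are constantly zero on $Y$. Every live channel is covered, because $Y$ consists of outputs of $C$. So all but at most $2\rho$ channels of the first half are constantly zero on $Y$.

Now apply the mirror image of this argument to $Y$. Its network touches only the second half, and we obtain a core $Y'\subseteq\Mid_n$ with at most $4\rho$ non-constant channels. Sorting these channels maps $Y'$ to at most one sequence. Therefore $f(X)\le kn+O(\rho\log n)=O(\varepsilon n\log n)$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For $n^{\log n}\le M\le2^n$, the best lower bound on $S(n)$ that a subsumption certificate with $M$ sets can give is $\Theta(n\log\log M)$. Channel removal and free SAT calls for up to $\frac1{10}n\log n$ comparators still leave $2^{n^{\Omega(1)}}$ sets necessary for the exact value. These bounds hold however the sets are found or stored.

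The results are asymptotic and say nothing about any particular small $n$. They do not cover inference rules other than (D1)--(D4). Two questions remain open. We do not know whether Theorem~\ref{thm:derive} is tight, that is, whether Harder's rules can prove a bound $(1+\Omega(\varepsilon))\,n\log n$ with $2^{n^\varepsilon}$ sets. Nor do we know where the shortest derivation of the exact value of $S(n)$ lies between $2^{n^{\Omega(1)}}$ and $2^{O(n\log^2n)}$. Theorem~\ref{thm:mid} shows that, for certificates, the upper end is attained by the set $\Mid_n$.

\end{document}
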